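# Limits of Privacy in Paillier-Encrypted Second-order Consensus with One Secret Factor per Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Encrypted consensus protocols hide each coupling weight as a product of two secret random factors. We study what remains private when each agent draws one factor per round and uses it on all its links. We give an explicit three-agent network in which a curious agent, by choosing the lowest admissible factor, determines all initial positions and velocities exactly on an open set of initial states.

For a general network, consider a group of agents that is connected to the rest only through the curious agent. If she is adjacent to the whole group, an explicit eigenvalue count gives the number of hidden dimensions, and it can be zero. This holds with high probability for nondegenerate networks and a small factor range $\delta$. It covers the whole run if the slowest mode is real, and $o(1/\delta)$ rounds if that mode oscillates. Conversely, one non-neighbor or one additional random factor inside the group almost surely hides, locally, everything except the group's sum.

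## 1. Introduction

Agents that seek consensus must exchange information about their states, and a curious participant can use it to reconstruct the initial states of others. One remedy is additive noise [4, 5]. Another combines Paillier encryption [6] with a weight $a_ia_j$ on each link, where only agent $i$ knows $a_i$. Ruan, Ahmad and Wang [2] proposed this for first-order agents.

Fang, Zamani and Chen [1] extended the method to second-order agents. They showed that, with public weights, a neighbor can recover an initial state if consensus is fast enough. For secret factors, they concluded that an agent with two or more neighbors is never exposed [1, Theorem 3 and Table 1].

The privacy proofs in [1] and [2] compare the numbers of unknowns and equations. The count in [2, Theorem 3] uses one factor per agent. Algorithm 2 of [1] also indexes factors by agents, but it is written for a single link and does not say whether a factor is redrawn for each neighbor. Ruan, Gao and Wang [3] proved first-order privacy for a variant with separate factors on every link and unrestricted factors in the first round. To our knowledge, no earlier work shows that the one-factor protocol can expose a group of two or more agents, or determines what it hides.

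This paper makes three contributions. They concern the one-factor protocol and do not contradict results for separate factors on every link.

First, the privacy conclusions of [1] and [2] fail for this protocol. Theorem 1 gives a triangle with equal nominal weights and the gains used in [1]. A curious agent who picks the lowest admissible factor recovers both other initial states, on an open set of initial conditions.

Second, Theorem 2 gives matching upper and lower bounds on the dimension hidden from an agent adjacent to a whole group. All agents now sample their factors as prescribed. The theorem holds with high probability and needs a nondegenerate network and a small factor range $\delta$. If the slowest mode oscillates, it covers $o(1/\delta)$ rounds. Corollary 1 turns it into sharp thresholds on Laplacian eigenvalues, which yield exact disclosure in networks of every size.

Third, the defect is removed at the least possible cost. A group of $n$ agents with $n$ random numbers per round may be completely exposed. With $n+1$ numbers it almost surely attains the largest possible hidden dimension (Theorem 3).

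Several ideas come from earlier work. Observers adjacent to a whole neighborhood are also the obstruction for additive noise [4]. Zero dynamics of consensus networks are studied in [7]. Our Lemma 4 is a version of the Hadamard–Perron theorem [8]. Theorem 3 compensates a change of state by a change of weights, as in [3], and uses a generic-rank argument in the manner of [9].

Section 2 fixes the model. Section 3 contains the results and proofs, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Graph Theory

Let $\mathcal G$ be a connected undirected graph on agents $0,\dots,N-1$. It has nominal weights $w_{ij}>0$ on links, $w_{ij}=0$ elsewhere, and Laplacian $L$. Agent $0$, called Eve, is curious, and $\mathbb N_0$ is her neighbor set.

Throughout, $H$ is a connected component of $\mathcal G-0$. It has $n$ agents, weighted adjacency matrix $W$ and Laplacian $L_H$.

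### 2.2 The Encrypted Exchange

Agent $i$ has a scalar output $y_i$. In round $k$ it chooses a secret factor $a_i^{(k)}\in[1-\delta,1+\delta]$, where $0<\delta<1$, and applies

$$u_i=\sum_jw_{ij}a_ia_j(y_j-y_i).\tag{1}$$

We omit $k$ when it is clear. Any other common positive interval reduces to this one by rescaling the nominal weights.

We assume ideal encryption and exact arithmetic. From each neighbor $i$, Eve decrypts

$$m_i=a_iz_i,\qquad z_i=y_i-y_0 .$$

Her *view* in a round consists of these messages, her own state and her own factor. She knows the graph, the nominal weights, the gains and $\delta$.

## 3. Main Results

### 3.1 Second-order Systems

The agents obey

$$x_i^{(k+1)}=Ax_i^{(k)}+bu_i^{(k)},\qquad y_i=c^\top x_i,\qquad x_i\in\mathbb R^\ell .\tag{2}$$

For the second-order agents of [1], $\ell=2$, $x_i=(p_i,v_i)$ and

$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad b=\begin{pmatrix}0\\1\end{pmatrix},\quad c=\begin{pmatrix}\gamma_1\\\gamma_2\end{pmatrix},\quad \gamma_2>\gamma_1>0 .$$

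In this case put $\rho=1-\gamma_1/\gamma_2$, and note that

$$y_i^{(k+1)}-y_i^{(k)}=\gamma_1v_i^{(k)}+\gamma_2u_i^{(k)}.\tag{3}$$

We also cover the first-order agents of [2], for which $\ell=1$ and $A=b=c=1$.

For a square matrix $M$, let $F[M]=I\otimes A-M\otimes bc^\top$. Its eigenvalues are the roots of $\chi_\nu$ as $\nu$ runs through the eigenvalues of $M$, where

$$\chi_\nu(s)=s-1+\nu\quad(\ell=1),\qquad \chi_\nu(s)=(s-1)^2+\nu\gamma_2(s-\rho)\quad(\ell=2).$$

An *execution* is a solution of (1)–(2) with all factors in the admissible interval.

**Definition 1.** Fix an execution $x$ and a horizon $1\le T\le\infty$. The *ambiguity set* $\mathcal C_T\subset\mathbb R^{\ell n}$ consists of the vectors $(\tilde x_i^{(0)}-x_i^{(0)})_{i\in H}$, taken over all executions $\tilde x$ that give Eve the same view in rounds $k\le T$.

The view determines the initial states in $H$ exactly if and only if $\mathcal C_T=\{0\}$. In general, any execution consistent with the view gives Eve an estimate whose error lies in $\mathcal C_T$. As in [1–3], privacy here means that several initial states explain the same view.

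For two executions, write $X_i=\tilde x_i-x_i$ and $d_i=c^\top X_i$. For $S\subseteq H$, let $\mathbb X_S$ be the space of vectors $X$ supported on $S$ with $\sum_iX_i=0$.

**Lemma 1.** (a) If two executions reach consensus and give Eve the same view in every round, then $X^{(k)}\in\mathbb X_H$ for all $k$.

(b) Consider a solution of the equations of $H$, with admissible factors, driven by the true $y_0$ and $a_0$. If it produces the true messages up to round $T$, it extends to an execution with the same view up to round $T$.

*Proof.* The sum $\sum_{i\in H}u_i=-a_0\sum_{i\in H\cap\mathbb N_0}w_{0i}m_i$ is fixed by the view. Hence $\sum_iX_i^{(k)}=A^k\sum_iX_i^{(0)}$. The left side tends to zero, because both executions approach the same trajectory $x_0^{(k)}$. Since $A$ is unipotent, (a) follows.

Part (b) holds because $H$ affects the other agents only through its messages to Eve. ∎

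A convergent protocol therefore hides at most $\ell(n-1)$ dimensions. If $H\subseteq\mathbb N_0$, we can rewrite (1) as

$$u_i=-w_{0i}a_0m_i+\sum_{j\in H}w_{ij}(a_im_j-a_jm_i),\qquad i\in H.\tag{4}$$

### 3.2 Privacy in Undirected Networks

#### 3.2.1 Exact Disclosure on a Triangle

The next example has nominal weight $1.18$ and variation $\delta_A=0.06$ in the notation of [1].

**Theorem 1.** Consider three mutually adjacent second-order agents with $\gamma_1=0.3$, $\gamma_2=0.6$, link weights $a_ia_j$ and factors in $[\sqrt{1.12},\sqrt{1.24}]$. Every execution reaches consensus. Suppose that Eve always uses $a_0=\sqrt{1.12}$ and that, initially,

$$p_1+jv_1>p_0+jv_0>p_2+jv_2\qquad\text{for }j=1,2.\tag{5}$$

Then $\mathcal C_\infty=\{0\}$, whatever factors the other two agents use.

*Proof.* **Convergence.** Here $\rho=1/2$, and (3) gives

$$y^{(k+2)}=2y^{(k+1)}-y^{(k)}+0.6\big(u^{(k+1)}-\tfrac12u^{(k)}\big).\tag{6}$$

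The nonzero eigenvalues of each round's Laplacian $L^{(k)}$ lie in $[3.36,3.72]$. Thus $\|0.6L^{(k)}-2I\|\le0.232$ on $\mathbf 1^\perp$. The projection $\bar y$ of $y$ on $\mathbf 1^\perp$ satisfies

$$|\bar y^{(k+2)}|\le0.232|\bar y^{(k+1)}|+0.116|\bar y^{(k)}|.$$

Since $0.232\cdot0.48+0.116<0.48^2$, we get $\bar y^{(k)}=O(0.48^k)$. By (3), all velocity and position differences are also $O(0.48^k)$.

**Signs.** For $i=1,2$ we have $u_i-u_0=-(Mz)_i$, where

$$M=\begin{pmatrix}a_1a_2+2a_0a_1&-a_2(a_1-a_0)\\-a_1(a_2-a_0)&a_1a_2+2a_0a_2\end{pmatrix}.$$

Put $D=\operatorname{diag}(1,-1)$, $Q=D(0.6M-2I)D$ and $\hat z^{(k)}=(-1)^kDz^{(k)}$. The diagonal entries of $Q$ are at least $0.016$. Its other entries are nonnegative, because $a_0\le a_1,a_2$. Equations (3) and (6) become

$$\hat z^{(1)}=Q^{(0)}\hat z^{(0)}+0.3\,D\big(p_i^{(0)}+v_i^{(0)}-p_0^{(0)}-v_0^{(0)}\big)_{i=1,2},$$

$$\hat z^{(k+2)}=Q^{(k+1)}\hat z^{(k+1)}+\tfrac12Q^{(k)}\hat z^{(k)}.$$

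By (5), $\hat z^{(0)}$ and $\hat z^{(1)}$ have positive entries, and hence so does every $\hat z^{(k)}$. Therefore $m_1m_2<0$ in every round.

**Uniqueness.** Take a second execution with the same view. By Lemma 1, $X_2=-X_1$. Write $X_1=(P,V)$ and $d=\gamma_1P+\gamma_2V$. Both $z_i$ and $\tilde z_i$ have the sign of $m_i$. Equation (4) reads $u_1=-a_0m_1+m_1m_2(1/z_1-1/z_2)$, so

$$\tilde u_1-u_1=\kappa d,\qquad \kappa=-m_1m_2\Big(\frac1{z_1\tilde z_1}+\frac1{z_2\tilde z_2}\Big)>0 .$$

Writing $+$ for the next round,

$$V^+=V+\kappa d,\qquad d^+=d+\gamma_1V+\gamma_2\kappa d,\qquad P^+=\rho P+d/\gamma_2 .$$

If $dV\ge0$ in some round, then $|d|$ and $|V|$ never decrease afterwards. Both tend to zero, so both vanish in that round.

In every round, then, either $X_1=0$ or $dV<0$. In the second case $\gamma_1P=d-\gamma_2V$ is nonzero and has the sign of $d$. In both cases $|P^+|\ge\rho|P|$, and so

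$$|P^{(0)}|\le\rho^{-k}|P^{(k)}|=O(0.96^k).\tag{7}$$

Thus $P^{(0)}=0$. This excludes $dV<0$ in round $0$, so $X_1^{(0)}=0$. ∎

**Remark 1.** The factor $\rho^{-k}$ in (7) is the one obtained for *public* weights in [1, Theorem 2]. Counting unknowns misses the disclosure because it ignores the inequalities that the factors satisfy in every round.

**Remark 2.** The first-order triangle of [2] fails too, even with factors ranging over $(0,\bar a]$. Absorb the step size into the factors, and let $3\bar a^2<1$, $a_0=\bar a$ and $x_1^{(0)}>x_0^{(0)}>x_2^{(0)}$. The matrix $D(I-M)D$ is nonnegative with positive diagonal, so $z_1>0>z_2$ persists. Two executions that reach consensus with the same view satisfy $d^+=(1+\kappa)d$ and $d\to0$. Their initial states are therefore equal.

#### 3.2.2 The Dimension Hidden from a Hub

Now let $H\subseteq\mathbb N_0$ be arbitrary. For $z\in\mathbb R^n$ without zero entries, let $D_z=\operatorname{diag}(z)$ and

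$$K(z)=D_z\Big(\operatorname{diag}\big((Wz)_i/z_i\big)-W\Big)D_z^{-1}.\tag{8}$$

This matrix is similar to a symmetric matrix with null vector $z$, and it does not change when $z$ is rescaled. The next lemma shows that $K(m)$ governs every alternative explanation of Eve's view.

**Lemma 2.** Let $H\subseteq\mathbb N_0$ and $\delta\le1/2$. For each round $k$ in which $z^{(k)}$ has no zero entry, there is a map $\Phi_k:\mathbb R^{\ell n}\to\mathbb R^{\ell n}$ with $\Phi_k(0)=0$ and

$$\operatorname{Lip}\big(\Phi_k-F[K(m^{(k)})]\big)\le3\delta|b||c|\,\|K(m^{(k)})\|.\tag{9}$$

Suppose all rounds $k\le T$ are of this kind. Then $X^{(0)}\in\mathcal C_T$ if and only if its orbit $X^{(k+1)}=\Phi_k(X^{(k)})$ satisfies

$$\frac{m_i^{(k)}}{z_i^{(k)}+c^\top X_i^{(k)}}\in[1-\delta,1+\delta]\qquad(i\in H,\ k\le T).\tag{10}$$

In that case, with $C$ depending only on $W$ and the gains,

$$|X^{(k)}|\le C\delta\big(|z^{(k)}|+|z^{(k+1)}|\big)\qquad(k<T).\tag{11}$$

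*Proof.* Equal messages force $\tilde a_i=m_i/(z_i+d_i)$. The values of $d_i$ that make $\tilde a_i$ admissible form a compact interval containing $0$. On this interval define

$$g_i(d_i)=m_i(a_i-\tilde a_i)=m_i^2\Big(\frac1{z_i}-\frac1{z_i+d_i}\Big).$$

Then $g_i(0)=0$ and $g_i'=\tilde a_i^2$. Extend $g_i$ continuously to $\mathbb R$ with slope $1$, so that $\operatorname{Lip}(g_i-\mathrm{id})\le3\delta$. By (4),

$$\tilde u_i-u_i=\sum_{j\in H}w_{ij}\Big(\frac{m_i}{m_j}g_j(d_j)-\frac{m_j}{m_i}g_i(d_i)\Big)=-\big(K(m)g(d)\big)_i .$$

Set $\Phi_k(X)=(I\otimes A)X-(K(m)g(d))\otimes b$, where $d_i=c^\top X_i$. This gives (9) and the necessity of (10). Sufficiency follows from Lemma 1(b).

Finally, $d_i=z_i(a_i/\tilde a_i-1)$ gives $|d|\le4\delta|z|$, and (4) gives $|\tilde u-u|\le C\delta|z|$. For $\ell=1$ the first bound is (11). For $\ell=2$, equation (3) then bounds the velocity part of $X$, and the definition of $d$ bounds the position part. ∎

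Let $r$ be the largest modulus of the roots of $\chi_\mu$, over the nonzero eigenvalues $\mu$ of $L$. This is the nominal convergence rate.

**Assumption 1.**

1. None of these roots is zero, and $r<1$.
2. Counted with multiplicity, the roots of modulus $r$ are one real root (the *real case*) or one nonreal conjugate pair (the *oscillatory case*). Let $\phi$ be the corresponding eigenvector of $L$.
3. The vector $\psi=(\phi_i-\phi_0)_{i\in H}$ has no zero entry.
4. The matrix $Z=F[K(\psi)]$ has no eigenvalue of modulus $r$.

**Assumption 2.** The initial state of the network has a fixed bounded density with bounded support. The factors are uniform on $[1-\delta,1+\delta]$, independent of each other and of the initial state. The horizon $T=T(\delta)$ is arbitrary in the real case, where $T=\infty$ is allowed. In the oscillatory case, $\delta T\to0$ as $\delta\to0$.

Below, constants $C$ may depend on the nominal data, the initial density and the stated tolerances. They never depend on $\delta$ or $k$.

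**Lemma 3.** Under Assumptions 1 and 2, fix $0<r_-<r<r_+$ and $\varepsilon,\beta>0$. There are $k_0$ and $C$ such that, for all small $\delta$, the following hold with probability at least $1-\beta$:

(a) $C^{-1}r_-^k\le|z_i^{(k)}|\le Cr_+^k$ for $i\in H$ and $k\le\max(T,k_0)$;

(b) $\|K(m^{(k)})-K(\psi)\|\le\varepsilon$ for $k_0\le k\le T$;

(c) $\|K(m^{(k)})\|+\|F[K(m^{(k)})]^{-1}\|\le C$ for $k\le k_0$.

*Proof.* **Alignment.** Let $e^{(k)}$ be the network state minus its average. Then $e^{(k+1)}=(F_0+E_k)e^{(k)}$, where $F_0$ is $F[L]$ restricted to states of zero average and $\|E_k\|\le C\delta$.

Split $e=\xi+\eta$ along the spectral subspaces of $F_0$ for moduli equal to $r$ and below $r$. Choose a norm $|e|=|\xi|+|\eta|$ with $|F_0\xi|=r|\xi|$ and $|F_0\eta|\le r'|\eta|$, where $r'<r$. Put $t_k=|\eta^{(k)}|/|\xi^{(k)}|$ and fix $\theta\in(r'/r,1)$.

Outside an event of probability $\beta/3$, we have $|\xi^{(0)}|\ge1/B$ and $t_0\le B$ for a constant $B\geq1$. If $t_k\le B$ and $\delta$ is small, then

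$$\big||\xi^{(k+1)}|-r|\xi^{(k)}|\big|\le C\delta|\xi^{(k)}|,\qquad t_{k+1}\le\theta t_k+C\delta\le B.\tag{12}$$

By induction, (12) holds for all $k$, and $t_k\le C(\theta^k+\delta)$. Write $\xi^{(k)}=\phi\otimes\hat\xi^{(k)}$ and $\sigma_k=c^\top\hat\xi^{(k)}$. Then

$$|z^{(k)}-\sigma_k\psi|\le C(\theta^k+\delta)|\xi^{(k)}|.\tag{13}$$

**A lower bound on $|\sigma_k|$.** Put $\tau_k=1$ in the real case and $\tau_k=(k+1)^{-2}+\sqrt{\delta/T}$ in the oscillatory case. We claim that, outside a further event of probability $\beta/3$,

$$|\sigma_k|\ge C^{-1}\tau_k|\xi^{(k)}|\qquad(k\le T).\tag{14}$$

In the real case, $\hat\xi^{(k)}$ is a multiple of a fixed eigenvector of $A-\mu bc^\top$ with eigenvalue $\pm r$. If $c^\top$ annihilated that vector, $\pm r$ would be an eigenvalue of $A$. This is impossible, so (14) holds.

In the oscillatory case, condition on the factors. For $k\le T$, the product of the first $k$ matrices $F_0+E_j$ differs from $F_0^k$ by at most $r^k((1+C\delta)^T-1)=o(1)\,r^k$. Moreover, $r^{-k}F_0^k$ is an isometry on the dominant plane $\phi\otimes\mathbb R^2$. Hence $|\xi^{(k)}|\le Cr^k$, and $r^{-k}\sigma_k$ is a linear functional of $x^{(0)}$ with norm bounded away from zero. Assumption 2 gives

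$$\Pr\big(|\sigma_k|<\alpha\tau_kr^k\big)\le C\alpha\tau_k .$$

Since $\sum_{k\le T}\tau_k\le2+2\sqrt{\delta T}$, a union bound with a small constant $\alpha$ proves (14).

By (13) and (14), uniformly in $k\le T$ as $\delta\to0$,

$$|z^{(k)}/\sigma_k-\psi|\le C(k+1)^2\theta^k+o(1).$$

Also $m_i/z_i=1+O(\delta)$. Since $K$ is scale invariant and continuous at $\psi$, (b) follows for a large fixed $k_0$. For $k_0\le k\le T$, the same estimate with (12) and (14) gives

$$C^{-1}(k+1)^{-2}(r-C\delta)^k\le|z_i^{(k)}|\le C(r+C\delta)^k,$$

which implies (a) in that range.

**The first rounds.** The matrix $F[K(z)]$ is singular exactly when $K(z)$ has the eigenvalue $\nu_0$, where $\nu_0=1$ for $\ell=1$ and $\nu_0=1/(\gamma_2-\gamma_1)$ for $\ell=2$.

This does not happen for all $z$. Fix $j\in H$, take $z_i=t^{\operatorname{dist}_H(i,j)}$ and let $t\downarrow0$. Then $(Wz)_i/z_i\to\infty$ for all $i\ne j$. By interlacing, $n-1$ eigenvalues of $K(z)$ tend to infinity, and the remaining one is $0$. So $\det F[K(z)]$ is a nonzero rational function. The open set $U$ on which it is defined and nonzero, and on which $z$ has no zero entry, has full measure.

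When $\delta=0$, the vector $z^{(k)}$ is a surjective linear image of $x^{(0)}$, because $F[L]$ is invertible. Outside an event of probability $\beta/3$, these nominal vectors lie in a fixed compact subset of $U$ for all $k\le k_0$. The actual $z^{(k)}$ and $m^{(k)}$ differ from them by $O(\delta)$. This proves (c) and the rest of (a). ∎

**Lemma 4.** Let $0<s_-<s_+$. Suppose a real matrix $Z$ has $q$ eigenvalues of modulus below $s_-$ and all others of modulus above $s_+$. There are $\varepsilon_0,C>0$ with the following property. For any maps $\Phi_k$, $k\ge0$, with $\Phi_k(0)=0$ and $\operatorname{Lip}(\Phi_k-Z)\le\varepsilon_0$, there is a $C$-bi-Lipschitz embedding $\omega_0$ of $\mathbb R^q$, with $\omega_0(0)=0$, such that:

(a) the orbit of $\omega_0(\zeta)$ satisfies $|X^{(k)}|\le Cs_-^k|\zeta|$;

(b) every orbit satisfies $\operatorname{dist}(X^{(0)},\omega_0(\mathbb R^q))\le Cs_+^{-k}\big(|X^{(k)}|+s_-^k|X^{(0)}|\big)$ for all $k$.

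*Proof.* Split $X=(X_s,X_u)$ spectrally. Choose $\varepsilon_0$ and a norm $|X|=\max(|X_s|,|X_u|)$ so that $\|Z_s\|\le s_--2\varepsilon_0$ and $\|Z_u^{-1}\|\le(s_++2\varepsilon_0)^{-1}$. Put $R_k=\Phi_k-Z$. Orbits with $X_s^{(0)}=\zeta$ are the solutions of

$$X_s^{(0)}=\zeta,\qquad X_s^{(k+1)}=Z_sX_s^{(k)}+R_{k,s}(X^{(k)}),\qquad X_u^{(k)}=Z_u^{-1}\big(X_u^{(k+1)}-R_{k,u}(X^{(k)})\big).$$

The right sides define a contraction on sequences with norm $\sup_ks_-^{-k}|X^{(k)}|$. Its fixed point is Lipschitz in $\zeta$ and vanishes for $\zeta=0$. Let $\omega_0(\zeta)$ be the initial term. Its $s$-component is $\zeta$, so $\omega_0$ is bi-Lipschitz, and (a) holds.

For (b), let $Y^{(k)}$ be the difference between the given orbit and that of $\omega_0(X_s^{(0)})$. Then $Y_s^{(0)}=0$. Whenever $|Y_s|\le|Y_u|$, we have $|Y_u^+|\ge s_+|Y_u|$ and $|Y_s^+|\le s_-|Y_u|$. Hence $|Y^{(k)}|\ge s_+^k|Y^{(0)}|$, and (b) follows from (a). ∎

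**Theorem 2.** Let $H\subseteq\mathbb N_0$, and let Assumptions 1 and 2 hold. Define, with multiplicity,

$$q=\#\{\text{eigenvalues of }F[K(\psi)]\text{ of modulus less than }r\}.$$

There is $\vartheta\in(0,1)$, depending only on the nominal data, with the following property. For each $\beta>0$ there is $C$ such that, for all small $\delta$, with probability at least $1-\beta$,

$$\omega\big(\{|\zeta|\le\delta/C\}\big)\ \subseteq\ \mathcal C_T\ \subseteq\ \big\{X:\ |X|\le C\delta,\ \operatorname{dist}(X,\omega(\mathbb R^q))\le C\delta\vartheta^T\big\}$$

for some $C$-bi-Lipschitz embedding $\omega:\mathbb R^q\to\mathbb R^{\ell n}$ with $\omega(0)=0$.

In particular, in the real case with $T=\infty$, on this event $\mathcal C_\infty$ has Hausdorff dimension exactly $q$, and $\mathcal C_\infty=\{0\}$ if $q=0$.

*Proof.* Choose $0<s_-<r_-<r<r_+<s_+$ so that $Z$ has no eigenvalue with modulus in $[s_-,s_+]$. Put $\vartheta=r_+/s_+$. Apply Lemma 3 with failure probability $\beta/2$ and a small $\varepsilon$.

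By (9), $\operatorname{Lip}(\Phi_k-Z)\le\varepsilon_0$ for $k_0\le k\le T$. For the other $k\ge k_0$, set $\Phi_k=Z$. Lemma 4, started in round $k_0$, gives an embedding $\omega_0$.

For $k<k_0$, Lemma 3(c) and (9) show that $\Phi_k$ is an $O(\delta)$-Lipschitz perturbation of a bounded matrix with bounded inverse. It is therefore a bi-Lipschitz bijection with uniform constants. Set

$$\omega=(\Phi_{k_0-1}\circ\cdots\circ\Phi_0)^{-1}\circ\omega_0 .$$

**Upper inclusion.** If $X^{(0)}\in\mathcal C_T$, then (11) and Lemma 3(a) give $|X^{(k)}|\le C\delta r_+^k$ for $k<T$. In particular $|X^{(0)}|\le C\delta$, which suffices if $T\le k_0$. Otherwise Lemma 4(b) gives

$$\operatorname{dist}\big(X^{(k_0)},\omega_0(\mathbb R^q)\big)\le C\delta\vartheta^k\qquad(k_0\le k<T).$$

Take $k=T-1$, or let $k\to\infty$ if $T=\infty$, and pull back to round $0$.

**Lower inclusion.** By a union bound, outside an event of probability $\beta/2$, every $a_i^{(k)}$ with $i\in H$ is at distance at least $\beta\delta/(4n(k+1)^2)$ from both ends of its interval. Along the orbit of $\omega(\zeta)$, Lemmas 3(a) and 4(a) give

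$$|d_i^{(k)}/z_i^{(k)}|\le C|\zeta|(s_-/r_-)^k\qquad(k\le T).$$

The ratio in (10) equals $a_i/(1+d_i/z_i)$, and $(k+1)^2(s_-/r_-)^k$ is bounded. So (10) holds whenever $|\zeta|$ is at most a small constant times $\delta$. ∎

The count $q$ is explicit when Eve is adjacent to everyone with the same weight. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L_H$. Call $\lambda_j$ *regular* if it is simple and its eigenvector has no zero entry.

**Corollary 1.** Let Eve be adjacent to all $n=N-1\ge2$ other agents with nominal weight $h$, and let $H=\mathcal G-0$ be connected. In each case below, Assumption 1 holds with the stated $q$.

(a) *Overdamped second-order agents (real case).* Suppose

$$\gamma_2\max(\lambda_n+h,Nh)\le1,\qquad 4\gamma_1<\gamma_2^2\min(\lambda_2,Nh).$$

If $h<\lambda_n/n$ and $\lambda_n$ is regular, then $q=0$. If $h>\lambda_n/n$, then $q=2n-2$.

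For (b) and (c), suppose that $n\ge3$, all nominal weights equal $w$, $\lambda_2$ is regular, and no $\lambda_j$ equals $2\lambda_2+w$. Put $J=\#\{j:\lambda_j>2\lambda_2+w\}$.

(b) *Underdamped second-order agents (oscillatory case).* If $\gamma_2^2Nw<4\gamma_1$ and $1-(\gamma_2-\gamma_1)(\lambda_2+w)\le\rho^2$, then $q=2J$.

(c) *First-order agents (real case).* If $Nw<1$, then $q=J$.

*Proof.* The nonzero eigenvalues of $L$ are $Nh$ and $\lambda_j+h$ for $j\ge2$. For $Nh$, the vector $\psi$ is constant. For $\lambda_j+h$, it is an eigenvector of $L_H$ for $\lambda_j$. In either case $L_H\psi=\lambda_*\psi$, with $\lambda_*=0$ or $\lambda_*=\lambda_j$. Then $(W\psi)_i/\psi_i=(L_H)_{ii}-\lambda_*$, and (8) gives

$$K(\psi)=D_\psi(L_H-\lambda_*I)D_\psi^{-1}.\tag{15}$$

For $\ell=2$, the discriminant of $\chi_\nu$ is $\gamma_2^2\nu^2-4\gamma_1\nu$. We use three facts.

- If $\nu\le0$, both roots are real and exceed $\rho$, since $\chi_\nu>0$ on $(-\infty,\rho]$.
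- If $0<\nu<4\gamma_1/\gamma_2^2$, the roots are nonreal, with squared modulus $1-(\gamma_2-\gamma_1)\nu$.
- If $4\gamma_1/\gamma_2^2<\nu\le1/\gamma_2$, the roots are distinct and lie in $(0,\rho)$. Indeed, their sum and product are positive, and $\chi_\nu>0$ on $[\rho,\infty)$. The larger root increases with $\nu$, since $\chi_\nu(s)$ decreases in $\nu$ for $s<\rho$.

In (a), the largest eigenvalue of $L$ therefore dominates, and $r<\rho$. If $h<\lambda_n/n$, then $\lambda_*=\lambda_n$. All eigenvalues of (15) are nonpositive, so $q=0$. If $h>\lambda_n/n$, then $\lambda_*=0$. Each of $\lambda_2,\dots,\lambda_n$ is below $Nh$ and contributes two roots in $(0,r)$, while $\lambda_1$ contributes the double root $1$.

In (b) and (c), $\lambda_2<\lambda_3\le nw$, so $\lambda_2+w$ dominates and $\lambda_*=\lambda_2$. In (b), the hypothesis says $r\le\rho$. In both cases, the roots for $\nu=\lambda_j-\lambda_2$ have modulus below $r$ if $\nu>\lambda_2+w$, and above $r$ otherwise. ∎

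**Remark 3.** Part (a) is an all-or-nothing threshold. Under Assumption 2, with probability tending to one as $\delta\to0$, a weakly coupled hub determines every initial state. A strongly coupled hub is left with the largest ambiguity dimension that Lemma 1 permits.

#### 3.2.3 Restoring Privacy with One More Factor

**Theorem 3.** Let $n\ge2$ and $0<\delta<1$. Let the initial state have a density, and let all factors be uniform, mutually independent and independent of it. Suppose that either

(i) some agent of $H$ is not adjacent to Eve, or

(ii) the weight of one link inside $H$ is multiplied in each round by an additional secret factor, drawn like the others.

Then, almost surely, $\mathcal C_\infty$ contains a neighborhood of $0$ in $\mathbb X_H$. This remains true if further links carry additional factors that are disclosed to Eve.

*Proof.* Let $f^{(k)}$ be the factor of the non-neighbor in case (i), or the additional factor in case (ii). Fix a link inside $H$ whose weight contains $f$, and call it the *special link*.

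**Reduction to a rank condition.** Start $H$ from $x^{(0)}+X^{(0)}$ with $X^{(0)}\in\mathbb X_H$, and drive it by the true $y_0$ and $a_0$. Let each neighbor $i$ of Eve use $\tilde a_i=m_i/\tilde z_i$. Treat $\tilde f^{(k)}$ as an input, and keep all other factors unchanged. The messages are then unchanged, and $X^{(k)}$ stays in $\mathbb X_H$.

For a fixed $k_1$, consider the derivative of $X^{(k_1)}$ with respect to $\tilde f^{(0)},\dots,\tilde f^{(k_1-1)}$ at the true execution. Suppose it maps onto $\mathbb X_H$. By the implicit function theorem, every small $X^{(0)}$ can be steered to $X^{(k_1)}=0$ by small changes of the factors. These are admissible, because almost surely the true factors are interior. From round $k_1$ on, use the true factors. Lemma 1(b) then gives the conclusion.

The derivative is a rational function of the true initial state and factors, with products of the $z_i^{(k)}$ as denominators. It thus suffices to find one $k_1$ and one choice of these data, admissible or not, for which the denominators are nonzero and the derivative is onto.

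**A choice of data.** In a *round on $ij$*, set $a_i=a_j=t$, set the other agents' factors to $0$, and set additional factors to $1$. Take $t>0$ so small that the network's transition matrices are invertible. For any finite schedule of such rounds, a generic initial state makes all $N$ outputs distinct in every round.

In a round on $ij$, only $i$ and $j$ receive an input in the linearized system. Their inputs are opposite, and that of $i$ is

$$\alpha_jd_j-\alpha_id_i+\alpha_f\,\Delta f .$$

Here $\alpha_i=w_{ij}t^2z_j/z_i$ if $i\in\mathbb N_0$, and $\alpha_i=w_{ij}t^2$ otherwise; $\alpha_j$ is defined symmetrically. Both are nonzero. We use the variation $\Delta f$ only in rounds on the special link, where $\alpha_f$ is a nonzero multiple of $y_j-y_i$.

We grow a connected set $S\subseteq H$ together with a schedule $\Sigma_S$ of rounds on links inside $S$. The invariant is that $\Sigma_S$ can steer the linearized state from $0$ to any element of $\mathbb X_S$, for all data with distinct outputs.

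Initially, $S$ consists of the two ends of the special link. Two rounds on that link suffice, because $\alpha_f\ne0$ and $(A,b)$ is controllable.

Now let $l\in H\setminus S$ be adjacent to $i\in S$, and let $\Sigma_S$ have length $\tau$. Use the schedule

$$\Sigma_S,\quad\text{a round on }il,\quad\Sigma_S,\quad\text{a round on }il,\quad\Sigma_S .$$

By superposition, each copy of $\Sigma_S$ can add any element of $\mathbb X_S$ to the state. So $d_i$ can be set freely before each round on $il$, without changing $X_l$. Since $\alpha_i\ne0$, both inputs to $l$ can be chosen freely. The vectors $b$ and $A^{\tau+1}b$ span $\mathbb R^\ell$, so the final $X_l$ is arbitrary. The last copy of $\Sigma_S$ then reaches any element of $\mathbb X_{S\cup\{l\}}$.

Since $H$ is connected, the induction ends with $S=H$. ∎

**Remark 4.** A 2-connected graph with $N\ge4$ has two disjoint links. Give each an additional factor. Whichever single agent is curious, one of these links lies in $H=\mathcal G-0$. So $N+2$ random numbers per round give the maximal hidden dimension against every individual agent. Separate factors on every link require twice as many numbers as there are links.

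Table 1 summarizes the results for second-order agents whose executions all reach consensus.

| Component $H$ | Hidden dimension | Scope |
|---|---|---|
| Contains a non-neighbor of Eve | $2n-2$ | Almost surely, whole run |
| Has one additional factor | $2n-2$ | Almost surely, whole run |
| $H\subseteq\mathbb N_0$, real case | $q$, possibly $0$ | High probability, whole run |
| $H\subseteq\mathbb N_0$, oscillatory case | $q$, up to error $C\delta\vartheta^T$ | High probability, $T=o(1/\delta)$ |

*Table 1. Dimension hidden from Eve. The last two rows require Assumptions 1 and 2 and small $\delta$.*

## 4. Examples

The examples are calculated from the results above, under Assumption 2. No simulation is involved.

**The network of [1].** Take its four-agent example, with agent C as Eve and $H=\{\mathrm A,\mathrm B\}$. The dominant eigenvalue of $L$ is $0.1$, with eigenvector $(1,1,0,-2)$, and $r^2=0.97$. The matrix $K(\psi)$ has eigenvalues $0$ and $0.2$, whose roots have squared moduli $1$ and $0.94$. Hence $q=2$, the maximum. This network does not display the disclosure.

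**Exact disclosure with prescribed sampling.** Let $H$ be any connected bipartite graph with $n\ge2$. Changing signs on one side turns $L_H$ into a nonnegative irreducible matrix, so $\lambda_n$ is regular by the Perron–Frobenius theorem. Join Eve to all agents with weight $h<\lambda_n/n$. Choose $\gamma_2$, and then $\gamma_1$, small enough for Corollary 1(a). With probability tending to one as $\delta\to0$, Eve's view determines all $2n$ initial coordinates.

For instance, take a triangle with $w_{12}=1$, $h=1/2$, $\gamma_1=0.05$ and $\gamma_2=0.4$. Then $r\approx0.854$, while $Z$ has eigenvalues $1$, $1$ and approximately $0.890$ and $1.910$.

**A dense network with equal weights.** Remove from the complete graph the links of one path through all agents other than Eve. Every other agent keeps at least $N-4$ neighbors besides Eve.

The largest Laplacian eigenvalue of an unweighted path is regular and less than $4$. Hence $\lambda_2$ is regular and exceeds $(n-4)w$. Since $\lambda_n\le nw$, we have $J=0$ for $N\ge8$.

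For first-order agents with $Nw<1$, all initial states are therefore determined exactly, with probability tending to one as $\delta\to0$. For second-order agents, take $\gamma_1=0.3$, $\gamma_2=0.6$, $N\ge17$ and $w=2.5/(N-4)$. Corollary 1(b) gives $q=0$. After $T=o(1/\delta)$ rounds, with high probability, Eve's view fixes every initial position and velocity to within $C\delta\vartheta^T$.

## 5. Conclusion

With one secret factor per agent, having many neighbors does not guarantee privacy. For nondegenerate networks and small factor ranges, the dimension hidden from a hub is, with high probability, the number of modes of $F[K(\psi)]$ that decay faster than the network converges. One additional factor inside a component almost surely raises this dimension to its maximum.

The results have three limits. In the oscillatory case, the lower inclusion of Theorem 2 is proved only for $o(1/\delta)$ rounds. Theorem 2 also excludes repeated dominant eigenvalues, as in the equally weighted complete graph. Finally, Theorem 3 gives the dimension of the ambiguity but does not bound its size.
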